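# On the Approximate Capacity Region of Gaussian Half-Duplex Causal Cognitive Radio Channels with Imperfect Channel Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian causal cognitive radio channel with a half-duplex cognitive source is considered when the sources know the gains to the destinations only imperfectly. These gains are memoryless, independent across receive antennas given the sources' estimate, and known at the destinations. Their law obeys an anti-concentration condition that holds for every Gaussian law. The overhearing gains are known. Under these assumptions, the whole capacity region is determined to within $O(\log\log \mathrm{SNR})$ bits per user, for all link strengths, all accuracies of channel knowledge, and any fixed numbers of antennas. The result also holds when both sources overhear, in half or full duplex. For single antennas, bounded estimation errors and a fixed nonsingular estimate, the generalized degrees of freedom region is given by an explicit linear program.

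## I. Introduction

In the cognitive radio channel of [1], a secondary source shares a band with a primary pair and exploits its knowledge of the primary message. When that knowledge must be gathered by a radio that cannot listen while it transmits, one obtains the half-duplex causal cognitive radio channel (HD-CCRC). Chatterjee, Wong and Oyman [2] derived an achievable region for it from rate-splitting, block Markov coding, Gel'fand-Pinsker binning and a random listen-transmit schedule. They gave no outer bound.

Approximate converses are available under perfect channel knowledge. In [3], the sum capacity of the Gaussian HD-CCRC is found to within a constant gap for symmetric and one-sided topologies, and the general region is left open. The symmetric channel with two half-duplex sources, and the secondary rate under a primary rate guarantee, are treated in [4]. Full-duplex sources are treated in [5], and sources joined by conference links in [6].

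Binning against the primary signal, like zero-forcing it, requires accurate knowledge of the gains into the cognitive destination. Overhearing does not provide this knowledge, and its absence can be costly. Davoodi and Jafar [7] showed that finite precision collapses the degrees of freedom of the broadcast channel with two single-antenna receivers. The degrees of freedom region of the two-user multi-antenna broadcast channel with partial knowledge was found in [8], [9]. The work closest to ours is [10]. It finds the sum generalized degrees of freedom (GDoF) of the single-antenna interference channel under finite precision, when the sources share limited parts of their messages out of band. We know of no published tight converse for over-the-air cognition with imperfect channel knowledge.

In this work, we approximate the entire capacity region for the model of Section II, which covers the range from perfect to purely statistical knowledge. Section III describes a superposition scheme in which each receive antenna uses a time-varying artificial noise level, called its *floor*. Section IV shows that every code has such floors, and converts the code into a rate split for the scheme. Section V evaluates the single-antenna HD-CCRC. There, channel knowledge does not affect the sum GDoF of the symmetric channel, whereas in a one-sided example the whole sum GDoF gain from cognition depends on it.

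## II. The Channel Model

Source $S_k$, $k\in\{P,C\}$, has a uniform message $W_k$ of rate $R_k$ for destination $D_k$. The messages are independent, and $k'$ denotes the other index. The inputs form a vector $X=(X_P,X_C)\in\mathbb R^M$, and $\Pi_k$ is the projection onto the antennas of $S_k$. Each source also selects a mode from a finite set, and $S(t)$ is the pair of modes at time $t$. The outputs at $D_k$ and $S_k$ are

$$Y_k(t)=\Phi_k(t)E_{S(t)}X(t)+Z_k(t)\in\mathbb R^{N_k},\qquad V_k(t)=G_kX(t)+Z'_k(t).\tag{1}$$

Here $E_s$ is a diagonal 0-1 matrix that marks the active antennas. All noise entries are i.i.d. $\mathcal N(0,1)$ and independent of the messages and gains.

The channel knowledge of the sources is an i.i.d. sequence $J(t)$ on a finite set, independent of the messages and known to all nodes. It may be constant. The overhearing matrix $G_k=G_k\Pi_{k'}$ is a function of $(J(t),S(t))$. Given $J^n$, the rows $\varphi_{k,i}(t)$ of $\Phi_k(t)$ are independent over $i$ and $t$, are independent of the messages, and have laws determined by $k$, $i$ and $J(t)$.

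The input and mode of $S_k$ at time $t$ are functions of $(W_k,V_k^{t-1},J^n)$, subject to $\sum_{t\le n} \mathbb E|X_k(t)|^2\le n$. Destination $D_k$ decodes from $(Y_k^n,\Phi_k^n,J^n)$. Randomness shared by all nodes is allowed. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

The HD-CCRC has $G_P=0$ and two modes. In the listen mode, $E_s=\Pi_P$. In the transmit mode, $E_s=I$ and $G_C=0$.

Write $\|x\|_A^2=x^\top Ax$. We assume that there are $\kappa\ge1$ and $\rho\ge4$ such that, given any value of $J$, each row $\varphi$ and its second-moment matrix $\Sigma=\mathbb E[\varphi^\top\varphi]$ satisfy

$$\operatorname{tr}\Sigma\le\rho,\qquad \Pr[\,|\varphi x|\le1\,]\le \kappa/\|x\|_\Sigma\quad\text{for all }x.\tag{2}$$

Every Gaussian row satisfies the second condition with $\kappa=3$, whatever its mean and its possibly singular covariance. Indeed, $\varphi x/\|x\|_\Sigma$ is $\mathcal N(m,\sigma^2)$ with $m^2+\sigma^2=1$. Either $\sigma\ge\frac12$, or $m$ is at distance more than $\frac12$ from $[-\frac13,\frac13]$. In both cases the density on that interval is at most one.

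Logarithms are to base two, and $\lfloor\cdot\rfloor$ acts on each coordinate. In Sections III and IV, the constants in $O(\cdot)$ depend only on $\kappa$ and the numbers of antennas and modes.

## III. A Rate Region That Approximates Capacity

We begin with the scheme. Each message is split into four parts, named as in [2]. Parts with index 1 are decoded by the other source and sent jointly in the next block, while parts with index 2 are not. Parts marked $co$ are decoded by both destinations, and parts marked $pr$ only by the intended one. This architecture is that of [5], [6], [11].

Private signals are usually placed at the noise level of the unintended destination [12]. Here they are placed at its floor. Time-varying levels of this kind were used for non-cooperating and broadcast transmitters in [8].

Let $L=\lceil\frac12\log(M\rho)\rceil$. A *configuration* $q=(j,s,\ell_P,\ell_C)$ consists of a value of $J$, a pair of modes, and floors $\ell_k\in\{0,\dots,L\}^{N_k}$. Given $q$, define

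$$\Psi_k=\operatorname{diag}(2^{-\ell_{k,i}})\,\Phi_kE_s,\qquad B_k=\mathbb E[\Psi_k^\top\Psi_k\mid q].$$

For positive semidefinite $A$ and $K$, let

$$\langle A\rangle_k=\Pi_k(I+\Pi_kA\Pi_k)^{-1}\Pi_k,\qquad \Lambda(G,K)=\tfrac12\log\det(I+GKG^\top).$$

Table I assigns a covariance $K_m=K_m(q)$ to each message part $m$.

**Table I. Message parts of user $k$**

| Part $m$ | Decoded by $S_{k'}$ | Decoded by $D_{k'}$ | $K_m$ |
|---|---|---|---|
| $k1co$ | yes | yes | $I$ |
| $k1pr$ | yes | no | $(I+B_{k'})^{-1}$ |
| $k2co$ | no | yes | $\langle G_{k'}^\top G_{k'}\rangle_k$ |
| $k2pr$ | no | no | $\langle B_{k'}+G_{k'}^\top G_{k'}\rangle_k$ |

Let $\mathcal L_k$ consist of the four parts of user $k$ together with $k'1co$ and $k'2co$. Write $K_{\mathcal A}=\sum_{m\in\mathcal A}K_m$.

Define $\mathcal R$ as the set of pairs with $R_k=R_{k1co}+R_{k1pr}+R_{k2co}+R_{k2pr}$, where the eight rates are non-negative and satisfy, for both $k$,

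$$R_{k1co}+R_{k1pr}\le \mathbb E\,\Lambda(G_{k'},\Pi_k),\tag{3a}$$

$$R_{k1pr}\le \mathbb E\,\Lambda(G_{k'},\langle B_{k'}\rangle_k),\tag{3b}$$

$$\sum_{m\in\mathcal A}R_m\le \mathbb E\,\Lambda(\Psi_k,K_{\mathcal A})\quad\text{for all }\mathcal A\subseteq\mathcal L_k,\tag{3c}$$

for some distribution $\pi$ on configurations whose $j$-marginal is the law of $J$. The expectations are over $q\sim\pi$ and over $\Phi_k$ given $j$. The constraints are linear in the rates and $\pi$, so $\mathcal R$ is a polygon.

**Theorem III.1.** *For the channel of Section II under condition (2), there is a constant $\gamma$, depending only on $\kappa$ and the numbers of antennas and modes, such that:*

1. *If $(R_P,R_C)\in\mathcal R$, then $((R_P-\gamma)^+,(R_C-\gamma)^+)\in\mathcal C$.*
2. *If $(R_P,R_C)\in\mathcal C$, then $((R_P-\gamma\log\log\rho)^+,(R_C-\gamma\log\log\rho)^+)\in\mathcal R$.*

Both parts use the following *shrinking step*. Suppose that certain sums of non-negative rates exceed non-negative bounds by at most $\gamma_0$. Replacing each rate $r$ by $(r-\gamma_0)^+$ then meets all the bounds, because each sum either vanishes or falls by at least $\gamma_0$.

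*Proof of part 1.*

**Codebook generation:** Draw $Q(t)$ from $\pi(\cdot\mid J(t))$ using the shared randomness. The sources adopt the modes in $Q(t)$. For each block and each user $k$, generate six independent Gaussian codebooks. Four have the covariances in Table I, evaluated at $Q(t)$. The other two are *fresh* codebooks for $k1co$ and $k1pr$, with covariances $\Pi_k$ and $\langle B_{k'}\rangle_k$. Divide all twelve covariances by $12M$, so that the power constraints are met.

**Encoding:** The input is the sum of twelve codewords. In block $b$, the Table I codebooks for $k1co$ and $k1pr$ carry the messages of block $b-1$. The others carry the messages of block $b$. The index-1 messages of block $0$ and of the last block are fixed, at a rate loss that vanishes as the number of blocks grows. A source can form its own coordinates once it has decoded the other source's index-1 parts from the previous block.

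**Decoding:** Suppose that a receiver knows its matrix $\Psi$ and has unit noise. It decodes several codewords jointly and treats others, of total unscaled covariance $K'$, as noise. If $\mathbb E\operatorname{tr}(\Psi K'\Psi^\top)=O(1)$, the multiple-access bound [13] for a set of codewords of total unscaled covariance $K$ is

$$\mathbb E\,\Lambda\Big(\Psi,\frac{K+K'}{12M}\Big)-\mathbb E\,\Lambda\Big(\Psi,\frac{K'}{12M}\Big)\ge \mathbb E\,\Lambda(\Psi,K)-O(1).\tag{4}$$

At $S_{k'}$: Subtract the four codewords that carry old messages, and decode the two fresh codewords of user $k$. The interference comes from $k2co$ and $k2pr$, each of which has $G_{k'}K_mG_{k'}^\top\preceq I$. By (4), decoding succeeds if (3a) and (3b) hold with a constant margin.

At $D_k$: Scale output $i$ by $2^{-\ell_{k,i}}$ and add noise to restore unit variance. The channel matrix is then $\Psi_k$. Decode the blocks backward. In block $b$, the fresh codewords for $k1co$, $k1pr$ and $k'1co$ are known from block $b+1$ and are subtracted. Decode the six Table I codewords in $\mathcal L_k$ jointly.

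The interference consists of the two $k'1pr$ codewords and the $k'2pr$ codeword. Each has a covariance $K$ with $\operatorname{tr}(B_kK)\le M$. By (4), decoding succeeds if (3c) holds with a constant margin. The shrinking step completes the proof. ∎

*Remark III.1.* The scheme uses no binning, and its schedule does not depend on the messages. Part 2 applies to all codes, including those with binning and with random or adaptive schedules. We do not know whether its factor $\log\log\rho$ can be removed in general.

*Remark III.2.* The gap does not depend on the overhearing gains or on the alphabet of $J$. The model includes two half-duplex sources, full-duplex sources, and antennas that are switched separately. An extra antenna that no destination hears models an out-of-band cooperation link. Setting $G_P=G_C=0$ gives the two-user multi-antenna interference channel with imperfect channel knowledge.

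## IV. Inclusion of the Capacity Region

In this section, we prove part 2 of Theorem III.1. The main tool says that the entropy of a faded signal accounts for both a full load of bits below a suitable floor and the entire input above it. The collision estimate in its proof is the aligned images idea of [7]. The choice of a dominant scale parallels the dimension profiles of [14].

**Lemma IV.1.** *Let $X=(X_1,\dots,X_N)$ be a finitely supported random sequence of vectors in $\mathbb R^M$. Let $\varphi_1,\dots,\varphi_N$ be independent random rows, independent of $X$, with $\Pr[|\varphi_iv|\le1]\le\kappa/\|v\|_{\Sigma_i}$ for all $v$. Put $\bar Y(x)=(\lfloor\varphi_ix_i\rfloor)_i$. For support points $x,x'$, let $e_i(x,x')$ be the least integer $e\ge0$ with $\|x_i-x_i'\|_{\Sigma_i}\le2^e$, and assume that it never exceeds $L$.*

*Then there is a function $\ell=\ell(X)\in\{0,\dots,L\}^N$ such that, with $U_i=\lfloor2^{-\ell_i}\Sigma_i^{1/2}X_i\rfloor$,*

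$$H(\bar Y(X)\mid\varphi)\ge \mathbb E\sum_i\ell_i+H(\ell,U)-N\log\big(2\kappa\,3^M(L+1)^2\big).\tag{5}$$

*Moreover, $\ell(x)=e(x,x')$ for some support point $x'$ with $\Pr[\bar Y(x')=\bar Y(x)]>0$.*

*Proof.* Write $|e|=\sum_ie_i$. A collision $\bar Y(x')=\bar Y(x)$ requires $|\varphi_i(x_i-x_i')|\le1$ for every $i$. Its probability is therefore at most $(2\kappa)^N2^{-|e(x,x')|}$.

Let $X'$ be an independent copy of $X$. For $e\in\{0,\dots,L\}^N$ and $u\in\mathbb Z^{MN}$, define

$$u_e(x)=\big(\lfloor2^{-e_i}\Sigma_i^{1/2}x_i\rfloor\big)_i,\qquad \nu(e,u)=\Pr\big[\|u_e(X')-u\|_\infty\le1\big].$$

If $e(x,x')=e$, then $\|u_e(x')-u_e(x)\|_\infty\le1$. Hence

$$\Pr[\bar Y(X')=\bar Y(x)]\le(2\kappa)^N\sum_e2^{-|e|}\,\nu(e,u_e(x)).$$

The sum may be restricted to the vectors $e(x,x')$ for which a collision has positive probability. It is nonempty and has at most $(L+1)^N$ terms. Let $\ell(x)$ be the first index of a largest term. Jensen's inequality gives

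$$\begin{aligned}
H(\bar Y(X)\mid\varphi)&=-\mathbb E\log\Pr[\bar Y(X')=\bar Y(X)\mid X,\varphi]\\
&\ge-\mathbb E\log\Pr[\bar Y(X')=\bar Y(X)\mid X]\\
&\ge \mathbb E|\ell|-\mathbb E\log\nu(\ell,U)-N\log(2\kappa(L+1)).
\end{aligned}$$

The total mass of $\nu$ is $(3^M(L+1))^N$. Non-negativity of relative entropy thus gives $-\mathbb E\log\nu(\ell,U)\ge H(\ell,U)-N\log(3^M(L+1))$, and (5) follows. ∎

*Proof of part 2.* Fix an achievable pair and a code long enough that the Fano terms are at most $n$. Symbols without a time index denote whole sequences. We write $A\lesssim B$ for $A\le B+O(n\log\log\rho)$.

**Step 1: A discrete transcript.** We represent the overhearing noise by a dithered quantizer with a random step, as in [15]. Let $\Delta$ be twice the length of a standard Gaussian vector in $\mathbb R^3$, and let $\Theta$ be independent and uniform on $[0,1)$. For every real $y$,

$$\Delta\big(\lfloor y/\Delta+\Theta\rfloor-\Theta+\tfrac12\big)\sim\mathcal N(y,1).$$

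Indeed, the error is $\Delta$ times an independent uniform variable on $[-\frac12,\frac12]$, which is the law of one coordinate of that Gaussian vector. Generate each coordinate of $V_k(t)$ in this way from $G_kX(t)$, with fresh $(\Delta,\Theta)$. This leaves the performance of the code unchanged.

Let $\omega$ collect $J^n$, the shared randomness and all the pairs $(\Delta,\Theta)$. Let $T(t)$ collect $\lfloor G_PX(t)\rfloor$, $\lfloor G_CX(t)\rfloor$ and the indices $\lfloor y/\Delta+\Theta\rfloor$ used at time $t$. Given $\omega$:

- $X$, $S$ and $T$ are functions of the two messages.
- $X_k(t)$ is a function of $(W_k,T^{t-1})$.
- $\Phi_k$ is independent of the messages.

An index has at most $2+1/\Delta$ values given $\lfloor y\rfloor$ and $\omega$. Since $\mathbb E\log(2+1/\Delta)<\infty$,

$$H\big(T(t)\,\big|\,\lfloor G_PX(t)\rfloor,\lfloor G_CX(t)\rfloor,\omega\big)=O(1).\tag{6}$$

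**Step 2: The floors of the code.** Let $\Gamma_0=(S,\lfloor X\rfloor)$. The power constraints give $H(\Gamma_0)=O(n)$.

For each $k$, condition on $(\omega,W_k,\Gamma_0)$ and apply Lemma IV.1 to the $nN_k$ rows $\varphi_{k,i}(t)E_{S(t)}$ with their second-moment matrices. The hypothesis on $L$ holds because two inputs with the same integer part are within $\sqrt{M\rho}$ in each of these seminorms. We obtain floors $\ell_k$ and a quantized input $U_k$, both of which are functions of $\omega$ and the messages.

Let $\Gamma=(\Gamma_0,\ell_P,\ell_C)$, so that $H(\Gamma)\lesssim0$. Write $H_*$ and $I_*$ for quantities conditioned on $(\omega,\Gamma)$. Under this conditioning, $\Phi_k$ is still independent of the messages.

Put $Q(t)=(J(t),S(t),\ell_P(t),\ell_C(t))$, and let $\pi$ be the time average of its law. Define

$$\bar Y_k(t)=\lfloor\Phi_k(t)E_{S(t)}X(t)\rfloor,\qquad \tilde Y_k(t)=\lfloor\Psi_k(t)X(t)\rfloor,\qquad \bar\ell_k=\mathbb E\sum_{t,i}\ell_{k,i}(t).$$

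Conditioning on $\Gamma$ changes an entropy by at most $H(\Gamma)$, so (5) yields

$$\bar\ell_k+H_*(U_k\mid W_k)\lesssim H_*(\bar Y_k\mid W_k,\Phi_k).\tag{7}$$

**Step 3: Resolution.** Let $F$ be a function of $\omega$ and the messages, and let $K$ be a covariance that depends on the configuration. Say that $F$ *resolves* $K$ at time $t$ if the difference $v$ of any two values of $X(t)$ consistent with the same $(\omega,\Gamma,F)$ satisfies

$$vv^\top\preceq O(1)\,K(Q(t)).$$

In that case, for $G=G_k$ or $G=\Psi_k(t)$,

$$H_*\big(\lfloor GX(t)\rfloor\,\big|\,F,G\big)\le \mathbb E\,\Lambda(G,K(Q(t)))+O(1).\tag{8}$$

To see this, fix the conditioning variables and a consistent value $x_0$. Add to $\lfloor GX(t)\rfloor$ an independent vector uniform on the unit cube. The differential entropy of the sum equals the entropy to be bounded. Its second-moment matrix about $Gx_0$ is at most $O(1)(I+GKG^\top)$, so the Gaussian maximum-entropy bound gives (8).

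The following facts hold for such differences $v$:

- Equal $\Gamma$ gives $|v|^2\le M$.
- Equal $U_{k'}$ gives $\|v\|^2_{B_{k'}}\le MN_{k'}$.
- Equal $(T,W_{k'})$ gives $v=\Pi_kv$ and $|G_{k'}v|=O(1)$.

Also, $\|v\|^2_{I+A}\le r$ implies $vv^\top\preceq r(I+A)^{-1}$. If in addition $v=\Pi_kv$, it implies $vv^\top\preceq r\langle A\rangle_k$. Consequently, at all times,

$$\begin{aligned}
&\text{a constant resolves }K_{k1co},&\qquad&U_{k'}\text{ resolves }K_{k1pr},\\
&(T,W_{k'})\text{ resolves }K_{k2co},&&(T,U_{k'},W_{k'})\text{ resolves }K_{k2pr}.
\end{aligned}\tag{9}$$

**Step 4: The output above the floor nearly determines $W_k$ and $U_k$.** We claim that

$$H_*(W_k,U_k\mid\tilde Y_k,\Phi_k)\lesssim0.\tag{10}$$

Each coordinate of $Y_k-\bar Y_k$ is unit noise plus a number in $[0,1)$. Thus $I(W_k;Y_k\mid\bar Y_k,\Phi_k,\omega)=O(n)$, and Fano's inequality gives $H_*(W_k\mid\bar Y_k,\Phi_k)=O(n)$.

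Given a coordinate of $\tilde Y_k$ with floor $\ell$, the corresponding coordinate of $\bar Y_k$ has at most $2^\ell$ values. Together with (7), this gives

$$\begin{aligned}
H_*(\tilde Y_k\mid\Phi_k)&\ge H_*(\bar Y_k\mid\Phi_k)-\bar\ell_k\\
&=I_*(W_k;\bar Y_k\mid\Phi_k)+H_*(\bar Y_k\mid W_k,\Phi_k)-\bar\ell_k\\
&\gtrsim H_*(W_k,U_k).
\end{aligned}$$

On the other hand, $U_k$ resolves $(I+B_k)^{-1}$, and $\operatorname{tr}(B_k(I+B_k)^{-1})\le M$. By (8), $H_*(\tilde Y_k\mid U_k,\Phi_k)=O(n)$. Therefore

$$H_*(W_k,U_k,\tilde Y_k\mid\Phi_k)\lesssim H_*(W_k,U_k).$$

Subtracting the preceding bound proves (10).

**Step 5: The rate split.** As for the deterministic channels of [16], we measure a common rate by the entropy of the interference. Define the non-negative numbers

$$\begin{aligned}
nr_{k1co}&=I_*(T;U_{k'}\mid W_{k'}),&\qquad nr_{k1pr}&=H_*(T\mid U_{k'},W_{k'}),\\
nr_{k2co}&=H_*(U_{k'}\mid T,W_{k'}),& nr_{k2pr}&=H_*(W_k\mid T,U_{k'},W_{k'}).
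\end{aligned}$$

Since $T$ and $U_{k'}$ are functions of $\omega$ and the messages, these four quantities sum to

$$H_*(W_k\mid W_{k'})\ge nR_k-H(\Gamma).\tag{11}$$

**Step 6: The source constraints.** We have $n(r_{k1co}+r_{k1pr})=\sum_tH_*(T(t)\mid T^{t-1},W_{k'})$. The conditioning determines $X_{k'}(t)$. It therefore determines $G_kX(t)$ and resolves $\Pi_k$ at time $t$. By (6) and (8), constraint (3a) holds up to $O(1)$.

When $U_{k'}$ is added to the conditioning, it resolves $\langle B_{k'}\rangle_k$ at time $t$. The same argument then gives (3b) up to $O(1)$.

**Step 7: The destination constraints.** Fix a nonempty $\mathcal A\subseteq\mathcal L_k$, and put

$$\hat X(t)=\big\lfloor(K_{\mathcal A}(Q(t))+I/\rho)^{-1/2}X(t)\big\rfloor.$$

If $F$ resolves $K_m$ at all times for some $m\in\mathcal A$, then each $\hat X(t)$ has $O(1)$ values given $(\omega,\Gamma,F)$. Hence

$$H_*(\hat X\mid F)=O(n).\tag{12}$$

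Let $\sigma$ be the sum of $nr_m$ over the parts of user $k$ in $\mathcal A$. We show that $\sigma\lesssim H_*(W_k\mid\hat X,W_{k'})$. This is trivial if there are no such parts. Otherwise, use (9) and (12) in the first of the following cases that applies.

- If $k1co\in\mathcal A$, then $\sigma\le H_*(W_k\mid W_{k'})$ and $H_*(\hat X)=O(n)$.
- If $k1pr,k2co\in\mathcal A$, then both $H_*(\hat X\mid U_{k'},W_{k'})$ and $H_*(\hat X\mid T,W_{k'})$ are $O(n)$. The inequality $H(X)\le I(T;U)+H(X|T)+H(X|U)$ gives $H_*(\hat X\mid W_{k'})\lesssim nr_{k1co}$. Thus
$$\sigma\le H_*(W_k\mid W_{k'})-nr_{k1co}\lesssim H_*(W_k\mid\hat X,W_{k'}).$$
- If $k1pr\in\mathcal A$, then $\sigma\le H_*(W_k\mid U_{k'},W_{k'})$. Apply (12) with $F=U_{k'}$.
- If $k2co\in\mathcal A$, then $\sigma\le H_*(W_k\mid T,W_{k'})$. Apply (12) with $F=(T,W_{k'})$.
- Otherwise $\sigma=nr_{k2pr}$. Apply (12) with $F=(T,U_{k'},W_{k'})$.

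Let $\sigma'$ be the corresponding sum over the parts of user $k'$. If $k'1co\in\mathcal A$, then $\sigma'\le H_*(U_k\mid W_k)$ and $H_*(\hat X)=O(n)$. If only $k'2co$ is present, then $\sigma'=H_*(U_k\mid T,W_k)$, and (12) applies with $F=(T,W_k)$. In every case, $\sigma'\lesssim H_*(U_k\mid\hat X,W_k)$.

The sequence $\hat X$ resolves $K_{\mathcal A}+I/\rho$. Adding the two bounds and using (10) and (8), we obtain

$$\sigma+\sigma'\lesssim H_*(W_k,U_k\mid\hat X)\lesssim H_*(\tilde Y_k\mid\hat X,\Phi_k)\lesssim n\,\mathbb E\,\Lambda(\Psi_k,K_{\mathcal A}+I/\rho).$$

The last expectation is the one defined by $\pi$, because $\Phi_k(t)$ is independent of $Q(t)$ given $J(t)$. The function $\Lambda$ is subadditive in its second argument, and $\mathbb E\,\Lambda(\Psi_k,I/\rho)=O(1)$ by (2). So (3c) holds up to $O(\log\log\rho)$.

The shrinking step and (11) now give part 2 for every achievable pair. The region $\mathcal R$ is closed, so the conclusion extends to $\mathcal C$. ∎

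## V. The GDoF Region of the Single-Antenna HD-CCRC

Let $\theta\to\infty$. The links $S_P\to D_P$, $S_C\to D_P$, $S_P\to D_C$ and $S_C\to D_C$ have exponents $a,b,c,d\ge0$, respectively. The link from $S_i$ to $D_k$, of exponent $e$, has gain

$$\theta^{e}\big(\hat h_{ki}+\theta^{-\mu_k}\tilde h_{ki}(t)\big).\tag{13}$$

The estimates $\hat h_{ki}$ are nonzero constants that form a nonsingular matrix. The errors $\tilde h_{ki}(t)$ are independent across links and i.i.d. in time. Their laws do not depend on $\theta$, have zero mean and bounded densities, and satisfy $|\tilde h_{ki}|\le|\hat h_{ki}|/2$. The overhearing gain is $\theta^g$, with $g\ge0$.

The accuracy $\mu_k$ ranges from $0$ (finite precision) to $\infty$ (perfect knowledge). Write $\mu=\mu_C$. The GDoF region is the set of limits $(\delta_P,\delta_C)$ of achievable pairs divided by $\log\theta$.

Table II lists the exponent at which each part is received above the floor, when $D_C$ uses the floor $2^\ell=\theta^\lambda$ in the transmit mode and all other floors are zero. In the table, $\vee$ denotes the maximum, and

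$$\eta(\lambda)=\max\big\{0,\ a-(c-\lambda)^+,\ b-(d-\lambda)^+,\ \min(\lambda+\mu,c,d)+\max(a-c,b-d)\big\}.$$

**Table II. Received exponents**

| Variable (part) | $D_P$, listen | $D_P$, transmit | $D_C$, listen | $D_C$, transmit |
|---|---|---|---|---|
| $x_1$ ($P1co$) | $a$ | $a\vee b$ | $c$ | $((c\vee d)-\lambda)^+$ |
| $x_2$ ($P1pr$) | $(a-c)^+$ | $\eta(\lambda)$ | – | – |
| $x_3$ ($P2co$) | $(a-g)^+$ | $a$ | $(c-g)^+$ | $(c-\lambda)^+$ |
| $x_4$ ($P2pr$) | $(a-(c\vee g))^+$ | $(a-(c-\lambda)^+)^+$ | – | – |
| $y_1$ ($C2co$) | $0$ | $b$ | $0$ | $(d-\lambda)^+$ |
| $y_2$ ($C2pr$) | – | – | $0$ | $(d-b-\lambda)^+$ |

**Theorem V.1.** *Let $(\lambda_1,\dots,\lambda_4)=(0,(\min(c,d)-\mu)^+,c,d)$. The GDoF region of the single-antenna HD-CCRC with gains (13) consists of the pairs $(x_1+x_2+x_3+x_4,\ y_1+y_2)$ with non-negative variables that satisfy the following constraints, for some non-negative $\alpha,\alpha_1,\dots,\alpha_4$ summing to one. First,*

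$$x_1+x_2\le\alpha g,\qquad x_2\le\alpha(g-c)^+.\tag{14}$$

*Second, for each destination and each nonempty set $\mathcal A$ of variables having entries for that destination in Table II,*

$$\sum_{z\in\mathcal A}z\le\alpha\max_{\mathcal A}(\text{listen entry})+\sum_{i=1}^4\alpha_i\max_{\mathcal A}(\text{transmit entry at }\lambda_i).\tag{15}$$

*In particular, the region does not depend on $\mu_P$. If $\mu=\infty$, the floor $\lambda=0$ alone suffices.*

*Proof.* We first check (2), with $\rho$ a sufficiently large power of $\theta$. Write $\varphi x=m+s_1\tilde h_1+s_2\tilde h_2$ and $s=|s_1|\vee|s_2|$. If $|m|$ exceeds a suitable constant multiple of $s$, then $|\varphi x|\ge\|x\|_\Sigma/3$ surely. Otherwise $\|x\|_\Sigma=O(s)$, and $\varphi x$ has density $O(1/s)$. So $\kappa$ can be chosen independently of $\theta$, and the gaps in Theorem III.1 are $o(\log\theta)$. Since $G_P=0$, constraint (3a) removes the parts $C1co$ and $C1pr$.

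Next we restrict the floors that arise in the converse. Given $(\omega,W_P)$, two candidate inputs differ only in $x_C$. In the listen mode, only $x_P$ reaches the destinations. In either case, the difference $v$ of the active inputs satisfies $\|v\|_\Sigma=O(|\varphi v|)$ surely. By the last assertion of Lemma IV.1, all floors at $D_P$ and all listen-mode floors at $D_C$ are therefore $O(1)$. When $\mu=\infty$, the same argument applies to every floor at $D_C$.

For a single receive antenna and a fixed configuration,

$$\mathbb E\,\Lambda(\Psi_k,K)=\max_{v:\ vv^\top\preceq K}\big(\log\|v\|_{B_k}\big)^++O(1).$$

The upper bound follows from Jensen's inequality. The lower bound follows from $\mathbb E\log|\Psi_kv|\ge\log\|v\|_{B_k}-O(1)$, which is a consequence of (2). The exponent of a sum of covariances is thus the largest of their exponents. This gives (14), and all entries of Table II except $\eta$, directly from Table I.

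For $\eta$, put $u=(\theta^cv_P,\theta^dv_C)$. Up to constant factors, $vv^\top\preceq(I+B_C)^{-1}$ means

$$|u_1|\le\theta^{\min(c,\lambda+\mu)},\qquad|u_2|\le\theta^{\min(d,\lambda+\mu)},\qquad|\hat h_{CP}u_1+\hat h_{CC}u_2|\le\theta^\lambda.$$

This set contains segments along the two axes with exponents $\min(c,\lambda)$ and $\min(d,\lambda)$. It also contains a segment in the null direction of $(\hat h_{CP},\hat h_{CC})$ with exponent $\min(c,d,\lambda+\mu)$.

Up to constants, the set is the sum of these three segments. Indeed, subtract from $u$ the null vector that agrees with it in the coordinate having the smaller bound. The remainder lies in a constant multiple of the other axis segment.

At $D_P$, the three segments have the last three exponents in the definition of $\eta$. The null segment suffers no cancellation there, because the matrix of estimates is nonsingular.

We have obtained (14) and (15) with an arbitrary distribution of $\lambda$. Each entry is convex in $\lambda$ between consecutive points of $\{\lambda_1,\dots,\lambda_4\}$, and constant beyond the largest. Splitting the time spent at $\lambda$ between the neighboring points, with the mean preserved, cannot decrease any bound. So the four floors suffice. ∎

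Below, $P[\mathcal A]$ and $C[\mathcal A]$ denote (15) at $D_P$ and $D_C$, and $\bar\alpha=1-\alpha$. The first corollary shows that the symmetric sum GDoF studied in [3] under perfect knowledge is already attained with finite precision.

**Corollary V.2.** *In the setting of Theorem V.1, if $a=d=1$ and $b=c=\beta$, the maximum of $\delta_P+\delta_C$ does not depend on $\mu$.*

*Proof.* Since $\eta$ increases with $\mu$, it suffices to attain with $\mu=0$ the optimum for $\mu=\infty$. Among the optimal solutions for $\mu=\infty$ with $\lambda=0$, minimize $y_1$ and then $x_2$. We show that this solution is feasible for $\mu=0$.

If $x_2=0$, each constraint containing $x_2$ follows from the one without it, and we are done. Otherwise $C[\text{all}]$ is tight, since rate could else be moved from $x_2$ to $x_1$.

If $\beta\ge1$, then $y_2=0$, and $P[\text{all}]$ gives $\delta_P+\delta_C\le\beta$. Tightness gives $x_1+x_3+\delta_C=\beta$, which contradicts $x_2>0$.

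So $\beta<1$. Adding $P[\text{all}]$ and $C[y_2]$ and subtracting the tight constraint gives $x_2+x_4\le1-\beta$. This is $P[x_2,x_4]$ for $\mu=0$.

We also have $y_1\le\bar\alpha(2\beta-1)^+$. Otherwise $P[x_4,y_1]$ would force $P[x_4]$ to be slack. Rate could then be moved from $y_1$ to $x_4$, because for $\mu=\infty$ any set containing $x_1$, $x_2$ or $x_3$ has the same bound at $D_P$ with or without $y_1$.

The two inequalities add up to $P[x_2,x_4,y_1]$ for $\mu=0$. Every other constraint follows from these or does not depend on $\mu$. ∎

In the next example, the sum GDoF gain requires both message knowledge and channel knowledge.

**Corollary V.3.** *In the setting of Theorem V.1, let $a=c=d=1$, $b=0$, $g>1$ and $\mu\le1$. Then*

$$\max(\delta_P+\delta_C)=1+\frac{\mu(g-1)}{\mu+g-1},$$

*and the maximum is attained with $\delta_P=1$.*

*Proof.* Let $\bar\lambda=\sum_i\alpha_i\lambda_i$. Constraint $C[\text{all}]$ gives $x_1+x_3+\delta_C\le1-\bar\lambda$. Constraints $P[x_2,x_4]$, $P[x_4]$ and (14) give

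$$x_2+x_4\le\bar\lambda+\min\{\bar\alpha\mu,\ \alpha(g-1)\}.$$

Add the two bounds and maximize over $\alpha$. The maximum occurs at $\alpha=\mu/(\mu+g-1)$. It is attained with $\lambda=0$, $x_1=\alpha$, $x_2=y_2=\bar\alpha\mu$, $x_3=\bar\alpha(1-\mu)$ and $x_4=y_1=0$. ∎

*Remark V.1.* Positive floors cannot be omitted from the scheme. Take $(a,b,c,d,g)=(1,3,1,2,2)$ and $\mu=0$. With $\lambda=0$, the sum of $P[x_2,x_3,x_4]$, $P[x_4]$, $C[\text{all}]$ and the first bound in (14) gives $2\delta_P+\delta_C\le3$. With any floors, $\delta_P\le\min(1+\alpha,3-2\alpha)\le5/3$ and $\delta_C\le2$. Time-sharing the zero-floor scheme with single-user operation therefore gives $2\delta_P+\delta_C\le10/3$. However, $\lambda=1$ and $\alpha=x_1=x_2=x_4=y_1=\frac12$, with $x_3=y_2=0$, achieve $(\frac32,\frac12)$, for which $2\delta_P+\delta_C=7/2$.

*Remark V.2.* Theorem V.1 is unchanged if the overhearing link also fades, independently of the other links, with its gain known only at $S_C$ and its magnitude within constant factors of $\theta^g$. By scaling and adding noise, $S_C$ can simulate any weaker link. The capacity region thus lies between those of two known links with the same exponent.
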